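# The Sharp Sensor Noise Margin of Small Deadzones in Adaptive Control with Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deadzone is the standard protection of an adaptive controller against parameter drift. A deadzone of radius $\Phi$ tolerates process disturbances proportional to $\Phi$. This work shows that the direct adaptive controller built from a contraction metric tolerates far less sensor noise, and determines the worst-case margin, including its leading constant, as $\Phi\to0$. Let $\lambda$ be the contraction rate, and let $K$ bound the $k$-th time derivative of the parameter mismatch along the reference. The margin is $\lambda^2\Phi^{(k+3)/(k+1)}/(4\kappa_kK^{2/(k+1)})$, where $\kappa_k$ is a Kolmogorov constant. For $k=1$ this is $\lambda^2\Phi^2/(4K)$. Below the margin, the estimate converges and the error approaches the deadzone up to the noise level. This holds for smooth systems with matched uncertainty, bounded references and Lipschitz nominal feedback, provided the initial energy is less than the squared injectivity radius of the metric. Above the margin, a stable two-state linear plant can be driven to unbounded tracking error. With parameter projection it can still be made to burst forever, with an amplitude that does not shrink with the noise.

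## I. Introduction

Small perturbations can destabilize an adaptive controller [3]. The usual mechanism has two stages: the estimate drifts while excitation is weak, and the error bursts when excitation returns [4]. Deadzones prevent the drift by stopping adaptation when the error is small [5], [6]. Their analysis is simplest when the error driving the update depends algebraically on the parameter error, as an augmented error or a prediction error does. A deadzone proportional to the perturbation bound then makes every update an improvement [6], [7].

Lyapunov-based direct laws are driven by the tracking error, which depends on the parameter error through a differential equation. A single update may make the estimate worse, and only the balance over an entire excursion from the deadzone is favorable. This balance survives disturbances in the state equation if the deadzone is a sublevel set of the Lyapunov function [8], [9]; see also [13]. The recent deadzone-adapted designs [10], [11] likewise address disturbances in the state equation. Sensor noise is commonly handled by bounding its derivative [17], which turns it into a disturbance, or by bounding the parameters and settling for boundedness of the error [12].

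Lopez and Slotine [1] extended direct adaptation to systems with a control contraction metric [2]. Their update is driven by the velocity of a minimizing geodesic. They propose a deadzone on this velocity, along with parameter bounds, to improve robustness to disturbances and sensor noise. Their Propositions 1 and 2 treat exact measurements, so the amount of noise that can be tolerated is left open. A sharp answer does not appear to be known even for linear plants.

**Statement of contributions:** This work determines the worst-case sensor noise margin of the matched controller of [1] for small deadzones. The noise is restricted only in amplitude. Theorem 1 proves convergence below an explicit margin for general, possibly underactuated, nonlinear systems that operate inside the injectivity radius of the metric. Theorem 2 shows that neither the exponent nor the constant can be improved, for any fixed adaptation gain, even with projection or a continuous deadzone. For references with bounded velocity, noise of size $\delta$ therefore calls for a deadzone of order $\sqrt\delta$. Proposition 1 shows that this order also suffices for extended matched uncertainty, when the adaptation rate is cancelled as in [1]. The constants come from Kolmogorov's inequality [14], whose role in limiting numerical differentiation is well known [15], [16].

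## II. Problem Formulation & Preliminaries

The plant is
$$\dot x=f(x)+B(x)\left[u-\varphi(x)^\top\theta\right],\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ \theta\in\mathbb R^p, \tag{1}$$
where $f,B,\varphi$ are smooth and $\theta$ is unknown. Let $M(x)$ be a smooth metric, bounded above and below by positive multiples of the identity. Its distance is $d$, and its Riemannian energy is $E(x,x_d)=d(x,x_d)^2$. The Euclidean norm is $|\cdot|$, the supremum norm is $\|\cdot\|_\infty$, and $a_+=\max(a,0)$.

**Assumption 1.** The reference solves $\dot x_d=f(x_d)+B(x_d)u_d$ and stays in a compact set $\mathcal X\times\mathcal U$. The injectivity radius of $M$ exceeds $r_0>0$ at every point of $\mathcal X$.

For a constant metric, $r_0$ is arbitrary. Let $\mathcal T=\{(x,x_d):x_d\in\mathcal X,\ d(x,x_d)\le r_0\}$.

**Assumption 2.** On $\mathcal T\times\mathcal U$, the nominal feedback $u_{ccm}(x,x_d,u_d)$ is uniformly Lipschitz in $x$, equals $u_d$ at $x=x_d$, and satisfies
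$$E_x\left[f(x)+B(x)u_{ccm}\right]+E_{x_d}\left[f(x_d)+B(x_d)u_d\right]\le-2\lambda E,\qquad\lambda>0 .$$

The controller receives a measurable signal $\bar x(t)$ with
$$d(\bar x(t),x(t))\le\delta .$$
Let $\gamma:[0,1]\to\mathbb R^n$ be the minimizing geodesic from $x_d$ to $\bar x$. The matched controller of [1, Proposition 1], evaluated at the measurement, is
$$u=u_{ccm}(\bar x,x_d,u_d)+\varphi(\bar x)^\top\hat\theta,\qquad \dot{\hat\theta}=-\chi\,\Gamma\varphi(\bar x)B(\bar x)^\top M(\bar x)\gamma_s(1). \tag{2}$$
Here $\Gamma$ is positive diagonal. The gate $\chi$ is $1$ when $d(\bar x,x_d)>\Phi$ and $0$ when $d(\bar x,x_d)<\Phi$. Thus the size of $\gamma_s(1)$ in [1] is read in the metric. At equality any measurable choice $\chi\in[0,1]$ is allowed, so sliding solutions are included. Solutions are absolutely continuous.

The controller may also use *projection* [1, Proposition 2]. Then $\theta$ and $\hat\theta(0)$ lie in a box, and any component of $\dot{\hat\theta}$ that points out of the box at its boundary is set to zero.

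Write
$$\tilde\theta=\hat\theta-\theta,\qquad U=\tfrac12\tilde\theta^\top\Gamma^{-1}\tilde\theta,\qquad V=E(x,x_d)+2U,$$
$$G(t)=M(x_d)^{1/2}B(x_d)\varphi(x_d)^\top .$$
The vector $G\tilde\theta$ is the forcing that the parameter error produces on the reference.

**Assumption 3.** $V(0)\le V_0$, where $0<V_0<r_0^2$. For an integer $k\ge1$ and a constant $K>0$, the derivative $G^{(k-1)}$ is Lipschitz and
$$\|G^{(k)}\vartheta\|_\infty\le K\quad\text{for every constant }\vartheta\text{ with }\vartheta^\top\Gamma^{-1}\vartheta\le V_0 .$$

Every reference allowed by Assumption 1 satisfies this derivative condition with $k=1$ and some $K$.

## III. Review of Deadzones and Kolmogorov's Inequality

Suppose first that $\delta=0$, and let $P=\gamma_s(1)^\top MB\varphi^\top\tilde\theta$. Then $\frac12\dot E\le P-\lambda E$ and $\dot U\le-\chi P$. It follows that
$$U+\tfrac12(E-\Phi^2)_+ \tag{3}$$
is nonincreasing. This classical argument also tolerates a disturbance added to (1) whose metric norm is below $\lambda\Phi$. It requires adaptation to start and stop on the same level set of $E$. Sensor noise removes that property, because it controls the gate throughout the layer $|d(x,x_d)-\Phi|<\delta$.

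The following theorem of Kolmogorov [14] will be used. If $g:\mathbb R\to\mathbb R$ has a Lipschitz $k$-th derivative, $\|g\|_\infty\le1$ and $\|g^{(k+1)}\|_\infty\le1$, then
$$\|g''\|_\infty\le\kappa_k:=\frac{\mathcal F_{k-1}}{\mathcal F_{k+1}^{(k-1)/(k+1)}},\qquad \mathcal F_j=\frac4\pi\sum_{i\ge0}\left(\frac{(-1)^i}{2i+1}\right)^{j+1}. \tag{4}$$
For example, $\kappa_1=1$, $\kappa_2=3^{1/3}$ and $\kappa_3=\sqrt{6/5}$. Taking scalar projections gives the same bound for vector-valued $g$.

Equality holds for the *Euler spline* $g_k$, a rescaled $(k+1)$-fold periodic integral of a square wave. It is even, and for some $T_k>0$ it decreases strictly on $[0,T_k]$ and satisfies
$$g_k(\tau+T_k)=-g_k(\tau),\qquad g_k(0)=\|g_k^{(k+1)}\|_\infty=1,\qquad g_k'(\tau)=-\kappa_k\tau+o(\tau)\ \text{ as }\tau\to0. \tag{5}$$

## IV. The Sensor Noise Margin

### A. Overview

The margin is
$$\delta_*(\Phi)=\frac{\lambda^2\,\Phi^{(k+3)/(k+1)}}{4\kappa_k\,K^{2/(k+1)}}. \tag{6}$$

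A heuristic explains the case $k=1$. Consider a scalar error $\dot e=-\lambda e+w$, where $w$ is the parameter mismatch and $|\dot w|\le K$. Adaptation is harmful when $e$ and $w$ have opposite signs. At a peak $e\approx\Phi$ one has $w\approx\lambda\Phi$. By the time $w$ changes sign, $e$ has fallen by at least about $\lambda^2\Phi^2/(2K)$. If this drop is less than $2\delta$, the noise can close the gate at the peak and open it just after the sign change. Only harmful updates then occur.

Section IV-B shows that no other strategy does better asymptotically. Section IV-C turns this strategy into divergence, and Section IV-D treats extended matching. All proofs are in the Appendix.

### B. Convergence Below the Margin

Define normal coordinates and the regressor in these coordinates by
$$Z(x,x_d)=M(x_d)^{1/2}\exp_{x_d}^{-1}(x),\qquad H(x,x_d)=Z_x(x,x_d)B(x)\varphi(x)^\top .$$
Along a solution put
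$$z=Z(x,x_d),\qquad r=|z|=d(x,x_d),\qquad v=H(x,x_d)\tilde\theta,\qquad P=z^\top v .$$
The first lemma contains all the geometry that is needed.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose $V\le V_1<r_0^2$ on a time interval and $\delta\le\min(\Phi/2,\,r_0-\sqrt{V_1})$. Then $z$ and $v$ are Lipschitz on that interval, and almost everywhere*
$$\begin{aligned}
|\dot z-v|&\le C(r+\delta), & \tfrac12\dot E&\le P-\lambda r^2+C\delta r,\\
|v-G\tilde\theta|&\le Cr, & |\dot v-\dot G\tilde\theta|&\le C(|v|+r+\delta),\\
|\dot{\hat\theta}|&\le C\chi r, & \dot U&\le-\chi P+C\delta\chi(r+|v|).
\end{aligned} \tag{7}$$
*The constant $C$ is independent of $\Phi$, $\delta$, the reference and the solution.*

The second lemma is a local form of (4).

**Lemma 2.** *Let $\zeta$ be an $\mathbb R^n$-valued function whose $k$-th derivative is $1$-Lipschitz.*

*(i) On a unit interval $I$, $|\zeta^{(j)}|\le C(1+\int_I|\zeta|)$ almost everywhere, for $0\le j\le k+1$.*

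*(ii) For every $a_1>\kappa_k$ there are an integer $L\ge1$ and $\eta_1>0$, independent of $\zeta$, such that $\int_{-L}^{L+1}(|\zeta|-1)_+\le\eta_1$ implies $|\zeta''|\le a_1$ almost everywhere on $[0,1]$.*

**Theorem 1.** *Let Assumptions 1–3 hold and fix $\varepsilon\in(0,1)$. There are $\Phi_0,c,C>0$, independent of the reference, the noise and the initial condition, with the following property. If $0<\Phi\le\Phi_0$ and*
$$\delta\le(1-\varepsilon)\,\delta_*(\Phi),$$
*then every solution of (1)–(2), with or without projection, satisfies*
$$V(t)+c\int_0^t\chi E\,dt'\le V(0)+C\Phi^{1/(k+1)}. \tag{8}$$
*In particular, solutions are bounded. For every solution on $[0,\infty)$, the total adaptation time $\int_0^\infty\chi\,dt$ is finite, $\hat\theta(t)$ converges, and*
$$\limsup_{t\to\infty}d(x,x_d)\le\Phi+\delta .$$

*Remark 1.* The proof replaces the fixed radius in (3) by one that moves across the noise layer as a function of $P$. Only the analysis uses this radius, and the controller is unchanged.

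*Remark 2.* The nonlinear damping term in [1, Theorem 3] is Lipschitz on $\mathcal T$, vanishes at $x=x_d$, and does not increase $\dot E$. It can be absorbed into $u_{ccm}$, so Theorem 1 also covers that controller with a deadzone.

### C. Divergence Above the Margin

Consider the linear plant with state $x=(\xi,y)$, scalar $y$ and scalar $\theta$,
$$\dot\xi=A_0\xi+b\,(u_1-\theta y),\qquad \dot y=-\lambda y+u_2 . \tag{9}$$
Take $M=I$ and $u_{ccm}=u_d-(\ell^\top(\xi-\xi_d),\,0)$. Assume $|b|=1$, and assume that $A=A_0-b\ell^\top$ satisfies $A+A^\top\preceq-2\lambda I$. Any stabilized single-input linear system with a quadratic Lyapunov function takes the form of the $\xi$-subsystem after a linear change of coordinates. Put
$$\lambda_b=-b^\top Ab\ge\lambda .$$
The choice $\xi\in\mathbb R$, $A_0=-\lambda$, $b=1$, $\ell=0$ gives a stable two-state plant with $\lambda_b=\lambda$.

The references used below have $\xi_d\equiv0$ and $u_d=(0,\dot y_d+\lambda y_d)$. The state $y$ starts on its reference and is measured exactly, so $y\equiv y_d$. With $J=-b\ell^\top$, the closed loop is
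$$\dot\xi=A\xi+J(\bar\xi-\xi)+b\,y_d\tilde\theta,\qquad \dot{\tilde\theta}=-\Gamma\chi(|\bar\xi|)\,y_d\,b^\top\bar\xi,\qquad|\bar\xi-\xi|\le\delta. \tag{10}$$
If $\xi(0)=0$, $\tilde\theta(0)=R$ and $V_0=R^2/\Gamma$, then Assumption 3 reads $R\|y_d^{(k)}\|_\infty\le K$.

In this subsection $\chi:[0,\infty)\to[0,1]$ may be any function that vanishes on $[0,\Phi]$ and is positive and locally Lipschitz on $(\Phi,\infty)$. This includes the gate in (2) and the continuous deadzone $\chi(r)=(1-\Phi/r)_+$.

**Definition 1.** Let $\mu=\delta/(\Phi+\delta)$, and suppose $A_\mu=A-\mu J$ is Hurwitz. A *pumping cycle* is a periodic pair $(\xi_*,w)$, with $w^{(k-1)}$ Lipschitz, such that
$$\dot\xi_*=A_\mu\xi_*+bw,\qquad\|\xi_*\|_\infty<\Phi+\delta,$$
and such that at some time $t_0$
$$|\xi_*(t_0)|>\Phi-\delta,\qquad b^\top\xi_*(t_0)>0>w(t_0).$$

The next three lemmas construct a cycle, use it to increase the parameter error, and convert that error into a burst.

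**Lemma 3.** *Fix $\varepsilon>0$ and let $\delta=(1+\varepsilon)(\lambda_b/\lambda)^2\delta_*(\Phi)$. There is $K_1<K$ such that, for all small $\Phi$, a pumping cycle exists with $\|w^{(k)}\|_\infty\le K_1$. The norms $\|w\|_\infty$ and $\|\dot w\|_\infty$ are bounded independently of $\Phi$.*

**Lemma 4.** *Fix a pumping cycle and $0<\rho_0<\rho_1$. For all small $\nu>0$, and from any state with $|\xi|\le\nu$ and $\tilde\theta=\rho_0$, some reference and measurement in (10) raise $\tilde\theta$ monotonically to $\rho_1$ in finite time. Throughout, $|\xi|<\Phi+\delta$. The reference vanishes near both ends of the time interval and satisfies*
$$\|y_d^{(j)}\|_\infty\le\|w^{(j)}\|_\infty/\rho_0+O(\nu),\qquad0\le j\le k .$$

**Lemma 5.** *For every $\eta>0$ there are $c_0,C>0$ and a smooth $y_d$ supported in $(0,1)$, all independent of $\Phi,\delta,\chi$, with $\|y_d^{(j)}\|_\infty\le\eta$ for $j\le k$ and the following property. From any state with $|\xi|\le\delta$ and $\tilde\theta=\rho>0$, where $\delta>0$, some measurement in (10) gives*
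$$|\xi(1)|\ge c_0\rho-C\delta,\qquad\tilde\theta(1)\ge(1-\eta)\rho-C\delta .$$
*This holds with or without projection.*

**Theorem 2.** *Fix a plant (9), an integer $k\ge1$, and $K,R,\Gamma,\varepsilon>0$. There are $\Phi_0,c>0$ with the following property. Let $0<\Phi\le\Phi_0$ and*
$$\delta\ge(1+\varepsilon)(\lambda_b/\lambda)^2\,\delta_*(\Phi),$$
*and start from $x(0)=x_d(0)=0$, $\tilde\theta(0)=R$. In each case below there are a reference and a sensor noise of size at most $\delta$ that give the stated behavior.*

*(i) Without projection, both $|x-x_d|$ and $\hat\theta$ are unbounded.*

*(ii) With projection onto any interval containing $\theta$ and $\hat\theta(0)$, $\limsup_{t\to\infty}|x-x_d|\ge c$.*

*Assumptions 1–3 hold with $V_0=R^2/\Gamma$ and with sets $\mathcal X,\mathcal U$ independent of $\Phi$.*

Since $\lambda_b=\lambda$ for the two-state plant, the factor $1-\varepsilon$ in Theorem 1 cannot be replaced by $1+\varepsilon$. With projection, the worst-case ultimate error of that plant jumps at the margin from at most $\Phi+\delta$ to a level independent of $\Phi$ and $\delta$.

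### D. Extended Matched Uncertainty

For $\dot x=f(x)-\Delta(x)^\top\theta+B(x)u$ with $\Delta$ smooth, the design in [1] uses a metric $M(x,\hat\theta)$ and feeds the adaptation rate forward. With a deadzone and a noisy measurement it has the form
$$u=u_{ccm}(\bar x,x_d,u_d,\hat\theta)+\Lambda(\bar x,x_d,\hat\theta)\dot{\hat\theta},\qquad\dot{\hat\theta}=-\chi\,\Gamma\Delta(\bar x)M(\bar x,\hat\theta)\gamma_s(1). \tag{11}$$
The reference is taken to solve the estimated model $\dot x_d=f(x_d)-\Delta(x_d)^\top\hat\theta+B(x_d)u_d$. All distances use the current metric.

**Assumption 4.** The metric $M(x,\hat\theta)$ is smooth and uniformly bounded. Assumptions 1 and 2 hold with $f-\Delta^\top\hat\theta$ in place of $f$, uniformly for $\tilde\theta^\top\Gamma^{-1}\tilde\theta\le r_0^2$. On the same set, $\Lambda$ is Lipschitz and
$$E_{\hat\theta}+E_xB\Lambda=0. \tag{12}$$

Identity (12) is the cancellation used in the proof of [1, Theorem 4]. It is a hypothesis here and is not derived from the Lie bracket condition.

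**Proposition 1.** *Let Assumption 4 hold and let $V(0)\le V_0<r_0^2$. There is $c_1>0$ such that the conclusions of Theorem 1, with $k=1$, hold for (11) whenever $\Phi$ is small enough and $\delta\le c_1\Phi^2$.*

## V. Illustrative Example

Take the two-state plant
$$\dot\xi=-\lambda\xi+u_1-\theta y,\qquad\dot y=-\lambda y+u_2,$$
with $u_{ccm}=u_d$. With $\hat\theta$ frozen, its state is bounded for every bounded reference and noise. Any divergence is therefore caused by adaptation.

A sinusoid gives an explicit pumping cycle. Let
$$\xi_*=S\cos\omega t,\qquad w=S(\lambda\cos\omega t-\omega\sin\omega t).$$
The forcing $w$ becomes negative when $\xi_*=S\omega/\sqrt{\omega^2+\lambda^2}$. For $\delta<\Phi$, an amplitude $S<\Phi+\delta$ satisfying Definition 1 exists exactly when
$$\frac\Phi\delta<\left(\frac{\omega+\sqrt{\omega^2+\lambda^2}}{\lambda}\right)^2 .$$
For $\lambda=1$ and $\omega=10$, the right side exceeds $401$.

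A deadzone 400 times the noise bound is therefore defeated by a slowly modulated reference at 10 rad/s. Lemma 4 raises the parameter error to any prescribed level while the tracking error stays below $\Phi+\delta$. Lemma 5 then produces a burst proportional to that level.

For $\Phi=10^{-2}$ and $\delta=2.5\times10^{-5}$, this cycle has $\|\dot w\|_\infty<1.008$. Formula (6) with $k=K=\lambda=1$ gives $\delta_*=2.5\times10^{-5}$, in close agreement.

## VI. Discussion

A deadzone in a direct law tolerates process disturbances of order $\Phi$, but worst-case sensor noise only of order $\Phi^{(k+3)/(k+1)}$. Smoother references help, although no fixed number of bounded derivatives restores a proportional margin.

For $k=1$ the threshold is $\lambda\Phi=2\sqrt{K\delta}$. The right side is also the best worst-case accuracy of a causal differentiator for a signal with second derivative bounded by $K$ and noise bounded by $\delta$ [16]. Both thresholds come from a parabolic arc hidden in a strip of width $2\delta$.

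The lower bound concerns updates driven by the measured tracking error. It does not apply to augmented or prediction errors [6], [7], and so gives a quantitative reason to prefer them when sensors are noisy.

The results have several limits. The noise is deterministic and worst case, and $\Phi_0$ is not computed. The constant in (6) is optimal over the class of systems, but an individual plant may tolerate more. Noise near the cut locus, where the measured geodesic can jump, is excluded by Assumptions 1 and 3. For extended matched uncertainty, only the sufficiency of a quadratic margin has been shown.

## Appendix

Throughout, $C$ denotes a constant that may change from line to line.

### Proof of Lemma 1

The points $(x,x_d)$ and $(\bar x,x_d)$ lie in the compact set $\mathcal T$, near which $Z$ and $H$ are smooth and $Z_x$ is invertible. Also $\hat\theta$ is bounded and $|\bar x-x|\le C\delta$. Hence
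$$\dot x=f(x)+B(x)u_{ccm}(x,x_d,u_d)+B(x)\varphi(x)^\top\tilde\theta+O(\delta).$$
It follows that $\dot z=F+v+O(\delta)$, where $F=Z_x[f+Bu_{ccm}]+Z_{x_d}\dot x_d$.

On the diagonal $x=x_d$ one has $Z_x=-Z_{x_d}=M^{1/2}$, so $F$ vanishes there. Since $F$ is Lipschitz in $x$, $|F|\le Cr$. Since $E=|Z|^2$, Assumption 2 gives $z^\top F\le-\lambda r^2$. This proves the first line of (7). The formula for $\dot x$ also gives $|\dot x-\dot x_d|\le C(|v|+r+\delta)$.

Next, $G=H(x_d,x_d)$. The function $Q(x,x_d)=H(x,x_d)-H(x_d,x_d)$ vanishes on the diagonal, and therefore so does $Q_x+Q_{x_d}$. Thus $Q=O(r)$ and
$$\dot Q=Q_x(\dot x-\dot x_d)+(Q_x+Q_{x_d})\dot x_d=O(|v|+r+\delta).$$

The first variation formula gives $M\gamma_s(1)=\frac12\nabla_xE=Z_x^\top Z$. The unprojected update is therefore
$$\dot{\hat\theta}=-\chi\Gamma H(\bar x,x_d)^\top Z(\bar x,x_d).$$
When $\chi>0$ one has $r\ge\Phi-\delta\ge\delta$. Hence $|\dot{\hat\theta}|\le C\chi r$ and
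$$\dot U=-\chi\,(v+O(\delta))^\top(z+O(\delta))\le-\chi P+C\delta\chi(r+|v|).$$
Projection deletes only components whose contribution to $\dot U$ is nonnegative, so it preserves both bounds. This proves the third line. The second line follows from $v-G\tilde\theta=Q\tilde\theta$ and $\dot v-\dot G\tilde\theta=\dot Q\tilde\theta+H\dot{\hat\theta}$. ∎

### Proof of Lemma 2

For (i), write $\zeta$ as its Taylor polynomial of degree $k$ plus a remainder. The derivatives of the remainder up to order $k+1$ are bounded by $1$ on $I$. The claim follows because all norms on polynomials of degree at most $k$ are equivalent.

Part (ii) is immediate for $k=1$, since $\kappa_1=1$. Suppose it fails for some $k\ge2$. Then there are functions $\zeta_i$ on $[-i,i+1]$ with $\int(|\zeta_i|-1)_+\le1/i$ and $\max_{[0,1]}|\zeta_i''|>a_1$. By (i) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^k$. The limit is defined on $\mathbb R$, is bounded by $1$, and has a $1$-Lipschitz $k$-th derivative. Its second derivative has norm at least $a_1$ somewhere, contradicting (4). ∎

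### Proof of Theorem 1

**Step 1: constants and scaling.** Choose $V_1\in(V_0,r_0^2)$ and $\beta$ so that, with $\bar K=K\sqrt{V_1/V_0}$,
$$(1-\varepsilon)(\bar K/K)^{2/(k+1)}<4\kappa_k\beta<1 .$$
Choose $\eta\in(0,1/3)$ so that
$$a:=\frac{(1-3\eta)^2}{4\beta}>\kappa_k .$$
Fix $a_1\in(\kappa_k,a)$ and take $L,\eta_1$ from Lemma 2. These constants do not depend on $\Phi$. Set
$$h=(\Phi/\bar K)^{1/(k+1)},\qquad\sigma=\lambda h .$$
Then $\delta/\Phi<\beta\sigma^2$, and $\sigma\to0$ as $\Phi\to0$. All estimates below are for sufficiently small $\Phi$.

Let $[0,T]$ be an interval on which $V\le V_1$. In Steps 1–3, time is $\tau=t/h$ and a prime denotes $d/d\tau$. The symbols $z,r,v,U$ now denote $z/\Phi$, $r/\Phi$, $hv/\Phi$, $U/\Phi^2$, and $P=z^\top v$ is formed from the scaled variables. Put $\mathcal G(\tau)=(h/\Phi)G(h\tau)$.

Since $G$ and $\dot G$ are bounded, Lemma 1 gives
$$\begin{aligned}
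|z'-v|&\le C\sigma(1+r), & (\tfrac12r^2)'&\le P-\sigma r^2+C\sigma^3r,\\
|v-\mathcal G\tilde\theta|&\le C\sigma r, & |v'-\mathcal G'\tilde\theta|&\le C\sigma(1+r+|v|),\\
(\|\mathcal G\|_\infty+\|\mathcal G'\|_\infty)|\tilde\theta'|&\le C\sigma^2r, & U'&\le-\chi P+C\sigma^2\chi(r+|v|).
\end{aligned} \tag{13}$$
Assumption 3 and the choice of $h$ give
$$\|\mathcal G^{(k)}\tilde\theta(\tau_0)\|_\infty\le1\quad\text{for each fixed }\tau_0\in[0,T/h]. \tag{14}$$
The triangle inequality for $d$ gives
$$\chi=0\ \text{ if }r\le1-\beta\sigma^2,\qquad\chi=1\ \text{ if }r\ge1+\beta\sigma^2. \tag{15}$$

**Step 2: a storage function for the noise layer.** Let $P_0=\eta\sigma$ and $P_1=(1-2\eta)\sigma$. Define
$$j(P)=\begin{cases}2\beta\sigma^2,&P\le P_0,\\ (P_1-P)^2/(2a),&P_0<P<P_1,\\ 0,&P\ge P_1,\end{cases}\qquad
\Psi=\left(\tfrac12r^2-\tfrac12(1+\beta\sigma^2)^2+j(P)\right)_+ .$$
The choice of $a$ makes $j$ continuous, so $\Psi$ is Lipschitz in time. The range of $j$ equals the width of the layer in energy:
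$$\tfrac12(1+\beta\sigma^2)^2-2\beta\sigma^2=\tfrac12(1-\beta\sigma^2)^2. \tag{16}$$
Let $X=(-P'-ar^2)_+$ at times when $\Psi>0$ and $P_0<P<P_1$, and let $X=0$ otherwise. The claim of this step is that, almost everywhere,
$$(U+\Psi)'\le-\tfrac\eta2\sigma\chi r^2+C\left[\sigma X+\sigma^2\chi(r+|v|)\right]. \tag{17}$$
By (13), it suffices to bound $-\chi P+\Psi'$. Recall that a Lipschitz function has zero derivative almost everywhere on each of its level sets.

Suppose $\Psi=0$, so that $\Psi'=0$. If $\chi=0$ there is nothing to prove. If $\chi>0$, then $r>1-\beta\sigma^2$, and (16) forces $j(P)<2\beta\sigma^2$. Hence $P>\eta\sigma$. Also $r\le1+\beta\sigma^2$, so $-\chi P\le-\frac\eta2\sigma\chi r^2$.

Suppose $\Psi>0$. Then $r>1-\beta\sigma^2$ by (16), and
$$-\chi P+\Psi'\le(1-\chi)P+(j(P))'-\sigma r^2+C\sigma^3r .$$
There are three cases for the first two terms.

- If $P\le P_0$, then $(j(P))'=0$ and $(1-\chi)P\le P_0$.
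- If $P\ge P_1$, then $(j(P))'=0$. Moreover $\Psi>0$ forces $r>1+\beta\sigma^2$, so $\chi=1$.
- If $P_0<P<P_1$, then $(1-\chi)P\le P$ and $(j(P))'=(P_1-P)(-P')/a\le(P_1-P)r^2+C\sigma X$.

In every case,
$$-\chi P+\Psi'\le(1-2\eta)\sigma\max(1,r^2)-\sigma r^2+C\sigma^3r+C\sigma X\le-\eta\sigma r^2+C\sigma X .$$
This proves (17).

**Step 3: the remainder is small on average.** Let $i$ be an integer and put $I=[i,i+1]$. Suppose that the window $\hat I=[i-L,i+L+1]$ lies in $[0,T/h]$. The claim of this step is
$$\int_I\left[\sigma X+\sigma^2\chi(r+|v|)\right]\le C\sigma^{3/2}\int_{\hat I}\chi r^2. \tag{18}$$
Define
$$N=1+\int_{\hat I}\chi r,\qquad\zeta(\tau)=z(i)+\int_i^\tau\mathcal G(\tau')\tilde\theta(i)\,d\tau' .$$
By (14), Lemma 2 applies to $\zeta$. By (15), $(r-1)_+\le\beta\sigma^2+\chi r$, so $\int_{\hat I}(1+r)\le CN$.

By (13), replacing $\tilde\theta(\tau)$ with $\tilde\theta(i)$ changes $\mathcal G\tilde\theta$ and $\mathcal G'\tilde\theta$ by at most $C\sigma^2N$ on $\hat I$. Thus $|z'-\zeta'|\le C\sigma(1+r)+C\sigma^2N$, and integration gives
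$$|z-\zeta|\le C\sigma N\quad\text{on }\hat I. \tag{19}$$
Lemma 2(i) now bounds $\zeta,\dots,\zeta^{(k+1)}$ by $CN$ on $I$. Using (19) and then (13) yields
$$r+|v|\le CN,\qquad|z'-\zeta'|+|v-\zeta'|+|v'-\zeta''|\le C\sigma N\quad\text{on }I .$$
Since $P'=z'^\top v+z^\top v'$, it follows that
$$|P'-D|\le C\sigma N^2\quad\text{on }I,\qquad\text{where }D=|\zeta'|^2+\zeta^\top\zeta''. \tag{20}$$
In particular,
$$-P'\le r|\zeta''|+C\sigma N^2\quad\text{on }I. \tag{21}$$

*Case 1: $N-1\le\eta_1/2$.* By (19),
$$\int_{\hat I}(|\zeta|-1)_+\le\eta_1/2+C\sigma\le\eta_1 .$$
Lemma 2(ii) and (21) give $-P'\le a_1r+C\sigma$ on $I$. This is at most $ar^2$ whenever $r>1-\beta\sigma^2$, so $X=0$ on $I$. Also $\chi(r+|v|)\le C\chi\le C\chi r^2$ on $I$. Hence (18) holds.

*Case 2: $N-1>\eta_1/2$.* The Cauchy–Schwarz inequality gives
$$N^2\le C(N-1)^2\le C\int_{\hat I}\chi r^2 .$$
Since $r+|v|\le CN$ on $I$, it is enough to prove $\int_IX\le C\sqrt\sigma N^2$.

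If $k=1$, then $|\zeta''|\le1<a$, and (21) gives $X\le C\sigma N^2$.

If $k\ge2$, then $D$ is Lipschitz with $|D|+|D'|\le CN^2$ on $I$. Let $\mathcal S=\{\tau\in I:P_0<P<P_1\}$, and let $\bar P$ be $P$ truncated to $[P_0,P_1]$. Then $|\bar P|\le\sigma$ and $\bar P'=P'\mathbf 1_{\mathcal S}$ on $I$. Integration by parts gives
$$\int_{\mathcal S}DP'=\int_ID\bar P'\le C\sigma N^2 .$$
The inequality $P'^2\le2DP'+(P'-D)^2$ and (20) now give $\int_{\mathcal S}P'^2\le C\sigma N^4$. Therefore
$$\int_IX\le\int_{\mathcal S}|P'|\le C\sqrt\sigma N^2 .$$
This proves (18).

**Step 4: summation.** Integrate (17) over all intervals $I$ whose windows lie in $[0,T/h]$, and apply (18). Each time belongs to at most $2L+2$ windows.

In the original time variable, these intervals cover $[0,T]$ except for end pieces of total length at most $Ch$. On those pieces $E$ and $|\dot V|$ are bounded by a constant. Furthermore, the scaled quantity $U+\Psi$, multiplied by $2\Phi^2$, differs from $V$ by $O(\Phi^2)$. Returning to the original variables gives
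$$V(T)+(\eta\lambda-C\sqrt\sigma)\int_0^T\chi E\,dt\le V(0)+C(h+\Phi^2).$$
For small $\Phi$ this is (8) at time $T$, with $c=\eta\lambda/2$, and its right side is less than $V_1$. By continuity, $V$ never reaches $V_1$. Thus (8) holds for as long as the solution exists.

When $\chi>0$ one has $r\ge\Phi/2$. Hence (8) gives $\int_0^\infty\chi\,dt<\infty$, and (7) gives $\int_0^\infty|\dot{\hat\theta}|\,dt<\infty$. Finally, $r$ is uniformly Lipschitz and the set $\{r>\Phi+\delta\}\subset\{\chi=1\}$ has finite measure. Therefore $\limsup r\le\Phi+\delta$. ∎

### Proof of Lemma 3

Choose $K_0<K_1<K$ so that $1+\varepsilon':=(1+\varepsilon)(K_0/K)^{2/(k+1)}>1$. Let $h=(\Phi/K_0)^{1/(k+1)}$. Then
$$\frac{2\delta}\Phi=(1+\varepsilon')\frac{\lambda_b^2h^2}{2\kappa_k}. \tag{22}$$
As $\Phi\to0$ one has $A_\mu\to A$, so $A_\mu$ is Hurwitz for small $\Phi$.

Let $e$ be the unique periodic solution of $e'=hA_\mu e+bg_k'$. By uniqueness, $e(\tau+T_k)=-e(\tau)$. The difference $q=e-bg_k$ has the same symmetry and satisfies $q'=hA_\mu(q+bg_k)$. Integrating over a half period gives $2\|q\|_\infty\le Ch(1+\|q\|_\infty)$. Thus $e=bg_k+O(h)$.

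Let $\tau_0\in[-T_k/2,T_k/2]$ be a global maximizer of $|e|$. On this interval $|g_k|$ has its only maximum at $0$, so $\tau_0\to0$. Uniformly between $\tau_0$ and $0$, one has $e=b+o(1)$, and (5) gives
$$|e|'=\frac{h\,e^\top A_\mu e+(e^\top b)g_k'}{|e|}=-(1+o(1))\lambda_bh-(1+o(1))\kappa_k\tau .$$
This derivative vanishes at $\tau_0$, so $\tau_0=-(1+o(1))\lambda_bh/\kappa_k$. Integrating from $\tau_0$ to $0$ gives
$$\frac{|e(0)|}{\|e\|_\infty}=1-(1+o(1))\frac{\lambda_b^2h^2}{2\kappa_k}.$$
By (22), this exceeds $(\Phi-\delta)/(\Phi+\delta)$ for small $\Phi$. Hence some $S=(1+o(1))\Phi$ satisfies both $S\|e\|_\infty<\Phi+\delta$ and $S|e(0)|>\Phi-\delta$.

Put $\xi_*(t)=Se(t/h)$ and $w(t)=(S/h)g_k'(t/h)$. Any sufficiently small $t_0>0$ satisfies Definition 1. Finally,
$$\|w^{(k)}\|_\infty=Sh^{-(k+1)}\to K_0,\qquad\|w\|_\infty=O(h^k),\qquad\|\dot w\|_\infty=O(h^{k-1}).\qquad∎$$

### Proof of Lemma 4

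In this proof, constants may depend on everything except $\nu$. Shift time so that $t_0=0$, and let $T$ be the period of the cycle.

Choose $\xi_1$ on the ray through $\xi_*(0)$ with $|\xi_1|>\Phi$ and $|\xi_1-\xi_*(0)|<\delta$. Then $b^\top\xi_1>0$. By continuity there is $t_1\in(0,T)$ such that $w<0$ and $|\xi_1-\xi_*|<\delta$ on $[0,t_1]$.

Let $\alpha:[0,3]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ on $[1/2,5/2]$. Let $\rho$ be smooth and nondecreasing, equal to $\rho_0$ on $[0,1]$ and to $\rho_1$ on $[2,\infty)$. Use the reference
$$y_d(t)=\frac{\alpha(\nu t)}{\rho(\nu t)}\,w(t),\qquad0\le t\le3/\nu .$$
The derivative bounds follow from the Leibniz rule.

Take $\bar\xi=(1-\mu)\xi$, except during one pulse at the start of each period $[iT,(i+1)T]$, when $\bar\xi=\xi_1$. Define $\tilde\theta$ to be constant outside the pulses and to follow (10) during them. End the $i$-th pulse when $\tilde\theta$ has gained $\rho(\nu(i+1)T)-\rho(\nu iT)$, which is $O(\nu)$.

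For small $\nu$, nonempty pulses occur only in periods where $\alpha=1$. On $[iT,iT+t_1]$ the rate during such a pulse is
$$\dot{\tilde\theta}=\Gamma\chi(|\xi_1|)\,(b^\top\xi_1)\,|w(t)|/\rho(\nu t),$$
which is bounded below by a positive constant. Each pulse therefore has length $O(\nu)<t_1$. Moreover, $\tilde\theta(t)=\rho(\nu t)+O(\nu)$, and $\tilde\theta$ ends at $\rho_1$.

Let $\xi$ solve the first equation of (10) with these signals. The deviation $q=\xi-\alpha(\nu t)\xi_*$ satisfies $|q(0)|\le\nu$ and
$$\dot q=A_\mu q+b\alpha w\left(\tilde\theta/\rho-1\right)-\nu\alpha'\xi_*+\mathbf 1_{\rm pulse}\,J\left(\xi_1-(1-\mu)\xi\right).$$
As long as $|\xi|\le\Phi+\delta$, the norm of the forcing has integral $O(\nu)$ over each period. Since $A_\mu$ is Hurwitz, $q=O(\nu)$ uniformly in time. Since $\|\xi_*\|_\infty<\Phi+\delta$, a first-exit argument gives $|\xi|<\Phi+\delta$ throughout.

It remains to check the noise bound and the gate. Outside the pulses, $|\bar\xi-\xi|=\mu|\xi|<\delta$ and $|\bar\xi|<\Phi$, so the gate is indeed closed. During the pulses, $|\bar\xi-\xi|\le|\xi_1-\xi_*|+O(\nu)<\delta$. The constructed signals therefore solve (10). ∎

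### Proof of Lemma 5

Choose a smooth $\psi\ge0$ supported in $(0,1)$ such that $\xi_\psi=\int_0^1e^{A(1-t)}b\psi(t)\,dt\ne0$. Any sufficiently narrow bump will do. Let $y_d=\alpha\psi$, where $\alpha>0$ is a small constant.

Put $Y_1=\sup|\xi|$ and $Y_2=\sup|\tilde\theta-\rho|$, with suprema over any interval of existence in $[0,1]$. With or without projection, (10) gives
$$Y_1\le C\delta+C\alpha(\rho+Y_2),\qquad Y_2\le C\alpha(Y_1+\delta).$$
For small $\alpha$, it follows that $Y_2\le C(\alpha^2\rho+\alpha\delta)$.

To obtain a solution on $[0,1]$, hold $\bar\xi$ at a value within $\delta/2$ of $\xi$ whose norm is not $\Phi$. Choose a new such value whenever $|\bar\xi-\xi|$ reaches $\delta$. The estimates above bound $\dot\xi$, so there are finitely many changes.

Variation of constants now gives
$$|\xi(1)-\alpha\rho\,\xi_\psi|\le C\delta+C\alpha Y_2\le C\delta+C\alpha^3\rho .$$
Fixing $\alpha$ small enough proves the lemma, with $c_0=\alpha|\xi_\psi|/2$. ∎

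### Proof of Theorem 2

It suffices to treat equality in the condition on $\delta$. Take $K_1<K$ and the cycle from Lemma 3. Choose $\eta>0$ with $K_1<(1-2\eta)K$ and $\eta\le K/R$, and put $R_1=(1-2\eta)R$. With $c_0,C$ from Lemma 5, take $\Phi$ small enough that $C\delta\le\min(\eta,c_0/2)R$.

Set $\rho_i=iR$ in case (i) and $\rho_i=R$ in case (ii). The construction proceeds in rounds $i=1,2,\dots$, each starting with $\tilde\theta\ge R_1$. To *wait* means to take $y_d=0$ and $\bar\xi=\xi$, so that $\tilde\theta$ is constant and $\xi$ decays. Round $i$ has two stages.

1. If $\tilde\theta<\rho_i$, wait until Lemma 4 applies, and raise $\tilde\theta$ to $\rho_i$. Since $K_1/R_1<K/R$, a small enough $\nu$ ensures $R\|y_d^{(k)}\|_\infty\le K$. In case (ii), $\hat\theta$ moves within $[\theta,\theta+R]$, so projection does not interfere.
2. Wait until $|\xi|\le\delta$, and apply Lemma 5 with $\rho=\tilde\theta\ge\rho_i\ge R$. At the end, $|\xi|\ge c_0\rho_i/2$ and $\tilde\theta\ge R_1$.

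Each round lasts at least one time unit, so the rounds cover $[0,\infty)$. The reference vanishes near every junction and hence satisfies Assumption 3. By Lemmas 3–5, taking each $\nu$ small also bounds $y_d$ and $\dot y_d$ independently of $i$ and $\Phi$. This gives Assumption 1 with fixed compact sets. Assumption 2 holds by the choice of $A$.

Once constructed, $\bar\xi-\xi$ is a fixed function of time bounded by $\delta$. The bounds on $\xi$ and $\tilde\theta$ in stage 2 prove (i), and they prove (ii) with $c=c_0R/2$. ∎

### Proof of Proposition 1

Define $Z$ from the metric $M(\cdot,\hat\theta)$, and put $H=Z_x\Delta(x)^\top$ and $G=M(x_d,\hat\theta)^{1/2}\Delta(x_d)^\top$. The update is again $-\chi\Gamma H^\top Z$ evaluated at the measurement, so the third line of (7) is unchanged.

Two terms are added to the proof of Lemma 1. First, up to an error $O(\delta)$, $\dot z$ gains $(Z_{\hat\theta}+Z_xB\Lambda)\dot{\hat\theta}$. This term is $O(r)$, and it is orthogonal to $z$ by (12). Second, $\dot Q$ gains $Q_{\hat\theta}\dot{\hat\theta}=O(r)$. Hence all of (7) holds.

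While $V\le r_0^2$ and $d(\bar x,x_d)\le r_0$, the rates $\dot x_d$ and $\dot{\hat\theta}$ are bounded by fixed constants. The derivative bound of Assumption 3 therefore holds on any such interval, with $k=1$ and a fixed $K$. The proof of Theorem 1 uses that bound only on an interval where $V\le V_1<r_0^2$. It applies with $\varepsilon=1/2$ and gives $c_1=\lambda^2/(8K)$. ∎
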